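# On Limited Independence in Linear Prediction: Risk, Margins, and Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well constrained linear predictors generalize when the $n$ training examples are only $k$-wise independent. For Lipschitz losses with $L_p$ or relative entropy constraints, and $k$ at least the complexity of the class, such a sample is worth $k\log^2(en/k)$ independent examples, up to constant factors. Empirical risk minimization attains this rate, and no learner improves on it. In particular, the dimension-free rate for pairwise independent data is $\Theta(1/\log n)$. We also give margin bounds, a lower bound for the hinge loss, and a PAC-Bayes theorem. The logarithmic gain does not follow from strong convexity: for every $n$, there is a strongly convex regularizer for which the $n$ examples are worth only $k$.

## 1 Introduction

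Most generalization bounds for linear prediction can be read off a single inequality of Kakade, Sridharan, and Tewari [2008]. Suppose that $\|x\|\le X$, that $F\ge0$ is $\sigma$-strongly convex in the dual norm, and that the loss is 1-Lipschitz. For $n$ independent examples, the risk $\mathcal L$ and the empirical risk $\hat{\mathcal L}$ satisfy

$$\mathbb E\sup_{F(w)\le W_*^2}\big(\mathcal L(w)-\hat{\mathcal L}(w)\big)\le 2XW_*\sqrt{\frac{2}{\sigma n}}.\tag{1}$$

Their complexity bound uses only the first two moments of its random signs. This suggests asking how much independence (1) needs. Suppose that any $k$ of the examples are independent, as when they are drawn using a $k$-wise independent hash function. The empirical risk is an average over subsamples of size $k$, so (1) holds with $k$ in place of $n$. Are the other $n-k$ examples worth anything, and does the answer depend on $F$?

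Work on dependent data usually assumes mixing [Yu, 1994], a sparse dependency graph [Ralaivola et al., 2010], or ergodicity [Adams and Nobel, 2010]. None of these follows from $k$-wise independence. Moment bounds for a single average do survive [Schmidt et al., 1995]. However, a union bound based on them, over a cover of size $e^{\Theta(1/\epsilon^2)}$, stops at an effective sample size of $k\log(en/k)$.

The closest earlier results embed Lipschitz functions of a Euclidean linear predictor in a kernel class of exponential norm [Shalev-Shwartz et al., 2011, Goel et al., 2017]. Kernel classes need only second moments, so that technique yields our upper bound in the pairwise Euclidean case. We know of no earlier determination of the dependence on $k$, and no matching lower bound.

Our results are as follows.

- **Risk bounds.** For $L_p/L_q$ classes and relative entropy classes, we determine the uniform convergence rate and the minimax excess risk for all $2\le k\le n$, up to universal constants.
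- **Margin bounds.** The same rate gives margin bounds. Uniform convergence is logarithmically slow in $n$ even for the hinge loss over the Euclidean ball.
- **PAC-Bayes.** Limited independence adds a term $\mathrm{KL}/(k\log(en/k))$ to the usual bound, and this term is necessary.
- **General regularizers.** For arbitrary strongly convex $F$, no learner beats the rate $1/\sqrt k$, however large $n$ is.

The upper bound starts from Maurey's sampling argument [Pisier, 1981] and removes its bias. We first make the loss band-limited, a device used for bounded independence by Diakonikolas et al. [2010]. We then apply a differential-operator form of the Poisson estimator [Beskos et al., 2006]. Removing the bias inflates the estimator by a small power of $n/k$, which the surplus examples pay for. The lower bound places a hash function of the type studied by Siegel [2004] inside a linear predictor.

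## 2 Preliminaries

A *$k$-wise sample* from $P$ is a sequence $z_i=(x_i,y_i)$, $i\le n$, any $k$ terms of which are i.i.d. with law $P$. Throughout, $2\le k\le n$ and

$$m=\log(en/k)\ge1,\qquad \mathcal Dg=\frac1n\sum_{i=1}^n g(z_i)-Pg .$$

A *loss* is a function $\ell(t,y)$ that is 1-Lipschitz in $t$ and satisfies $|\ell(0,y)|\le1$. We write $\mathcal L(w)=\mathbb E\,\ell(\langle w,x\rangle,y)$, and $\hat{\mathcal L}(w)$ for its sample average. The letters $c,C$ denote positive universal constants, which may change from line to line.

We study two families of classes, each with a complexity parameter $E\ge1$.

- **$L_p/L_q$ classes.** Here $\|x\|_p\le1$ and $\mathcal W=\{w:\|w\|_q\le1\}$, where $2\le p<\infty$ and $1/p+1/q=1$. We set $E=p-1$.
- **Entropy classes.** Here $\|x\|_\infty\le1$, and $\mathcal W$ consists of the probability vectors with $\mathrm{KL}(w\|\mu)\le E$, for a prior $\mu>0$ on a finite coordinate set $\Omega$.

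Fix a family and a value of $E$. Let $U(n,k)$ be the supremum of $\mathbb E\sup_{w\in\mathcal W}|\mathcal L(w)-\hat{\mathcal L}(w)|$ over dimensions, priors, losses, distributions and $k$-wise samples. Let $V(n,k)$ be the supremum, over dimensions, priors and losses, of

$$\inf_{\hat f}\ \sup_{P,\ k\text{-wise samples}}\Big(\mathbb E\,\mathcal L(\hat f)-\inf_{w\in\mathcal W}\mathcal L(w)\Big).$$

The learner $\hat f$ may be randomized and may output any function of $x$. Empirical risk minimization shows that $V\le2U$.

We use the sub-Gaussian norm $\|g\|_\psi=\inf\{a>0:Pe^{g^2/a^2}\le2\}$ and the standard inequalities

$$\mathbb E_\nu Y\le \mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^Y,\qquad \nu(A)\log\frac1{\nu_0(A)}\le\mathrm{KL}(\nu\|\nu_0)+\log2.\tag{2}$$

## 3 Linear Function Classes under Limited Independence

**Theorem 1.** *(Risk Bounds) For both families, all $E\ge1$ and all $2\le k\le n$,*

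$$c\,\varepsilon\le V(n,k)\le2U(n,k)\le C\varepsilon,\qquad \varepsilon=\min\left\{1,\ \frac{\sqrt{E/k}+E/k}{\log(en/k)}\right\}.$$

For $k\ge E$, this is the usual rate $\sqrt{E/n}$ with $n$ replaced by $k\log^2(en/k)$. We look at some special cases and then give the proof.

### 3.1 Examples

**(1) Pairwise independence.** Take $p=k=2$. A variance computation gives $\mathbb E\sup_w|\mathcal D\langle w,\cdot\rangle|\le n^{-1/2}$. After composition with a Lipschitz loss, the worst-case rate becomes $\Theta(1/\log n)$. The passage from a linear class to its loss class, which costs a constant for independent data, here raises the sample complexity from $1/\epsilon^2$ to $e^{\Theta(1/\epsilon)}$.

**(2) Trading independence for examples.** If $E\le k\le cE/\epsilon^2$, then $k\exp\big(\Theta(\epsilon^{-1}\sqrt{E/k})\big)$ examples are necessary and sufficient for accuracy $\epsilon$. For fixed $E$, the rate $n^{-1/2}$ holds if and only if $k=\Omega(n)$.

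**(3) $L_\infty/L_1$ norms.** The unit $L_1$ ball of $\mathbb R^d$ is the image of a simplex with $2d$ vertices. The upper bound therefore holds with $E=\max\{1,\log 2d\}$.

### 3.2 The Proof of the Upper Bound

Replacing an odd $k$ by $k-1$, we assume that $k$ is even. We identify a probability vector with its density with respect to $\mu$. For any $u:\Omega\to\mathbb R$, put $f_u(x)=\int ux\,d\mu$. The next four lemmas are proved in the appendix. The first allows us to consider entropy classes only.

**Lemma 2.** *Every $L_p/L_q$ class admits maps $w\mapsto\tilde w$ and $x\mapsto\tilde x$ into an entropy class with parameter $Cp$ such that $\langle w,x\rangle=4f_{\tilde w}(\tilde x)$.*

**Lemma 3.** *For even $r$ with $2\le r\le k$, the quantity $(\mathbb E|\mathcal Dg|^r)^{1/r}$ is at most each of*

$$C\sqrt{r/n}\,\|g\|_\psi\qquad\text{and}\qquad C\sqrt{r/n}\,\|g\|_{L_2(P)}+C(r/n)^{3/4}\|g\|_\psi .$$

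**Lemma 4.** *Let $\omega_1,\dots,\omega_N$ be i.i.d. with density $v$, and let $\xi_\omega(x)=\sum_i(x(\omega_i)-f_v(x))$. Then $\mathbb E_\omega\|\xi_\omega\|_\psi^4\le CN^2$.*

For a function $h(t,y)$, we write $h(f_w)$ for $(x,y)\mapsto h(f_w(x),y)$.

**Lemma 5.** *There is a map $\pi:\mathcal W\to\mathcal W$, depending on $P$ and taking at most $8^k$ values, such that $\|f_w-f_{\pi w}\|_\psi\le C\sqrt{E/k}$ for all $w$. Moreover, if $h$ is 1-Lipschitz in $t$ and $|h(0,y)|\le C$, then*

$$\mathbb E\sup_w|\mathcal D\,h(f_{\pi w})|\le C\sqrt{E/n}.$$

We also need to compare a translation with a product of Taylor polynomials. Let $\partial$ denote differentiation in $t$.

**Lemma 6.** *Suppose that $\|g^{(r)}\|_\infty\le AT^r$ for all $r\ge1$. For reals $a_i$ and integers $d_i\ge1$, put $Q_i=\sum_{r<d_i}(a_i\partial)^r/r!$ and $\eta_i=(T|a_i|)^{d_i}/d_i!$. Then, for all $t$,*

$$\Big|(Q_1\cdots Q_Ng)(t)-g\Big(t+\sum_ia_i\Big)\Big|\le A\Big(\prod_i(1+\eta_i)-1\Big).$$

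*Proof.* Write $Q_i$ as translation by $a_i$ plus a remainder $R_i$. All these operators commute with each other and with $\partial$. Taylor's theorem gives $\|R_i\phi\|_\infty\le|a_i|^{d_i}\|\phi^{(d_i)}\|_\infty/d_i!$. Hence $\|(\prod_{i\in I}R_i)g\|_\infty\le A\prod_{i\in I}\eta_i$ for nonempty $I$. Expanding the product proves the claim. □

*Proof of the upper bound in Theorem 1.* Let $\alpha\in(0,1]$ be a constant chosen at the end. Until then, no $C$ depends on $\alpha$. Set

$$\rho=\sqrt{E/k}+E/k,\qquad T=\alpha m/\rho,\qquad\lambda=\alpha mk/E .$$

Since $U\le4$, it suffices to prove $U\le C/T$ when $T\ge1$. The definitions give

$$T\le\lambda,\qquad \max\{TE/k,\ T^2/\lambda,\ \lambda E/k\}\le\alpha m,\qquad\max\{\lambda^{-1/2},\rho\}\le m/T.\tag{3}$$

Fix a Schwartz probability density $\kappa$ whose Fourier transform is supported in $[-1,1]$. Let $h(\cdot,y)$ be the convolution of $\ell(\cdot,y)$ with $T\kappa(T\cdot)$. Its derivative is bounded by 1 and is entire of exponential type at most $T$. Bernstein's inequality for such functions gives the second of the bounds

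$$|h-\ell|\le C/T,\qquad\|h^{(r)}\|_\infty\le T^{r-1}\quad(r\ge1).\tag{4}$$

**Step 1: removing the large values of the density.** Fix $w\in\mathcal W$. For $j\ge1$, define

$$A_j=\{2^{j-1}k<\log w\le2^jk\},\qquad\delta_j=\int_{A_j}w\,d\mu,\qquad u_j=w1_{A_j}-\delta_j,$$

and let $v=w-\sum_ju_j$. Since $\int w\log_+w\,d\mu\le E+1/e\le2E$, we have $\sum_j2^j\delta_j\le4E/k$. Also $|f_{u_j}|\le2\delta_j$, so $|f_w-f_v|\le4E/k$.

The function $v$ is a probability density with $v\le\min\{w,e^k\}+1$. Thus $\int v\log_+v\,d\mu\le CE$ and $\frac2{k-1}\log_+v\le6$. Using $e^s\le1+Cs$ on $[0,6]$, we obtain

$$\int v^{1+2/(k-1)}d\mu\le\beta:=1+CE/k.\tag{5}$$

Let $H$ be the largest integer with $2^H\le\max\{1,\alpha m\}$. Then $\sum_{j>H}|f_{u_j}|\le8/T$. For $1\le j\le H$, put

$$\bar\delta_j=\delta_j+4^{-j}E/k,\qquad d_j=\lceil11T\bar\delta_j\rceil+H-j.$$

Apply Lemma 6 to $h$, with $A=1/T$ and $a_j=f_{u_j}(x)$. We have $\eta_j\le(2eT\bar\delta_j/d_j)^{d_j}\le2^{-d_j}$, so $\sum_j\eta_j\le1$. Consequently $g_w=(Q_1\cdots Q_Hh)(f_v)$ satisfies

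$$|g_w-\ell(f_w)|\le C/T\quad\text{everywhere}.\tag{6}$$

Since $\sum_j2^j\bar\delta_j\le5E/k$, (3) gives $\sum_j2^{j+1}d_j\le118\alpha m+8$. Expanding the operators therefore yields

$$g_w=h(f_v)+\sum_{1\le r\le126m}h^{(r)}(f_v)\int U_r\,x^{\otimes r}d\mu^r,\qquad U_r=\sum_{\substack{r_1+\dots+r_H=r\\0\le r_j<d_j}}\ \bigotimes_j\frac{u_j^{\otimes r_j}}{r_j!}.\tag{7}$$

Let $k'=k/(k-1)$, and take $L_{k'}$ norms with respect to powers of $\mu$. By the definition of $A_j$,

$$\|w1_{A_j}\|_{k'}\le\bar\delta_j^{\,1-1/k}e^{2^j}\le\bar\delta_j(4^jk)^{1/k}e^{2^j}\le\bar\delta_je^{2^{j+1}}.$$

Hence $\|u_j\|_{k'}\le2\bar\delta_je^{2^{j+1}}$, and

$$T^r\|U_r\|_{k'}\le\prod_j\sum_{i<d_j}\frac{(2T\bar\delta_je^{2^{j+1}})^i}{i!}\le\exp\sum_j\big(2T\bar\delta_j+2^{j+1}d_j\big)\le Ce^{C\alpha m}.\tag{8}$$

**Step 2: unbiased sampling.** For $\omega\in\Omega^N$ and $r\ge0$, define

$$\hat f_\omega(x)=\frac1\lambda\sum_{i=1}^Nx(\omega_i),\qquad B_{r,\omega}(x,y)=\Big[\prod_{i=1}^N\Big(1+\frac{x(\omega_i)}\lambda\partial\Big)h^{(r)}\Big](0,y).$$

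These functions do not depend on $w$. Let $N$ be Poisson with mean $\lambda$. Then

$$h^{(r)}(f_v)=\mathbb E_N\int v^{\otimes N}(\omega)\,B_{r,\omega}\,d\mu^N(\omega).\tag{9}$$

Indeed, integration over $\omega$ turns the product into $(1+f_v(x)\partial/\lambda)^N$. Since $\mathbb E\binom Nl=\lambda^l/l!$, averaging over $N$ gives the Taylor series of $h^{(r)}$ at zero, which converges absolutely by (4).

Put $\theta=1+T^2/(2\lambda^2)$. Lemma 6, with every $d_i=2$, gives

$$|B_{r,\omega}-h^{(r)}(\hat f_\omega)|\le T^{r-1}(\theta^N-1).\tag{10}$$

By (3),

$$\mathbb E_N(\theta^2\beta)^N=e^{\lambda(\theta^2\beta-1)}\le e^{C\alpha m}.\tag{11}$$

**Step 3: using $k$-th moments.** Let $(g_\iota)$ be a fixed finite family of functions, and let $\nu$ be a probability measure on its indices. Hölder's inequality gives, simultaneously for all coefficients $a$,

$$\Big|\mathcal D\int a(\iota)g_\iota\,d\nu\Big|\le Y\,\big\|a(\iota)\|g_\iota\|_\psi\big\|_{L_{k'}(\nu)},\qquad Y=\Big\|\frac{\mathcal Dg_\iota}{\|g_\iota\|_\psi}\Big\|_{L_k(\nu)},\tag{12}$$

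where $0/0=0$. By Lemma 3, $\mathbb EY\le C\sqrt{k/n}$. This change of measure is familiar from moment-based PAC-Bayes bounds [Alquier and Guedj, 2018]. We substitute (9) into (7) and apply (12) for each pair $(r,N)$. The resulting variables $Y_{r,N}$ do not depend on $w$.

For $r\ge1$, use the family $x^{\otimes r}(\omega')B_{r,\omega}$ with $\nu=\mu^{r+N}$ and coefficient $U_r\otimes v^{\otimes N}$. By (4) and (10), its members are bounded by $T^{r-1}\theta^N$. By (5), $\|v\|_{k'}\le\beta^{1/2}$. Thus (8) bounds the $(r,N)$ term by

$$CY_{r,N}\,e^{C\alpha m}\theta^N\beta^{N/2}/T.\tag{13}$$

For $r=0$, we first subtract $h(f_{\pi w})$. Use the family $B_{0,\omega}-h(f_u)$ with $u\in\pi(\mathcal W)$, and let $\nu$ be the product of $\mu^N$ and the uniform measure. The coefficient is $v^{\otimes N}(\omega)\,|\pi(\mathcal W)|\,1[u=\pi w]$.

Put $s(\omega)=\|B_{0,\omega}-h(f_{\pi w})\|_\psi$, and let $\mathbb E_\omega$ denote expectation under the density $v^{\otimes N}$. By Cauchy–Schwarz, (5) and $2k'\le4$, the norm multiplying $Y$ in (12) equals

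$$|\pi(\mathcal W)|^{1/k}\Big(\mathbb E_\omega\big[(v^{\otimes N})^{1/(k-1)}s^{k'}\big]\Big)^{1/k'}\le8\beta^{N/2}(\mathbb E_\omega s^4)^{1/4}.$$

Now $\hat f_\omega-f_{\pi w}=\xi_\omega/\lambda+(N/\lambda-1)f_v+(f_v-f_{\pi w})$. By (10) and Lemmas 4 and 5, the $(0,N)$ term is at most

$$CY_{0,N}\,\beta^{N/2}\Big(\frac{\theta^N}T+\frac{\sqrt N}\lambda+\Big|\frac N\lambda-1\Big|+\rho\Big).\tag{14}$$

The bounds (13) and (14) are uniform in $w$. Sum over $r$ and average over $N$, using Cauchy–Schwarz, (11) and (3). This gives

$$\mathbb E\sup_w\big|\mathcal D\big(g_w-h(f_{\pi w})\big)\big|\le C\sqrt{k/n}\;\frac{m\,e^{C\alpha m}}T .$$

Since $\sqrt{k/n}=e^{(1-m)/2}$, the right side is at most $C/T$ once $C\alpha\le1/4$. Also $\sqrt{E/n}\le\rho e^{(1-m)/2}\le C/T$. Lemma 5 and (6) complete the proof. □

### 3.3 The Proof of the Lower Bound

Let $K=8k$, and let $M\ge m+2$ be an integer. For a *key* $s\in\{\pm1\}^{M\times K}$ and an *address* $a\in[K]^M$, define $\chi_s(a)=\prod_{j\le M}s_{j,a(j)}$. Call a list of addresses $a_1,\dots,a_n$ *good* if, for a uniformly random key, any $k$ of the values $\chi_s(a_i)$ are independent fair signs.

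**Lemma 7.** *A list of $n$ independent uniform addresses is good with probability at least $1/2$.*

*Proof.* If the list is not good, then some $l$ of the characters $s\mapsto\chi_s(a_i)$, with $1\le l\le k$, have product identically 1. In each of the $M$ coordinates, the $l$ addresses can then be matched into pairs with equal entries. For one coordinate, this has probability at most $(l/K)^{l/2}$. Since $M\ge2$ and $K\ge e^2k$, the failure probability is at most

$$\sum_{l=1}^k\Big[\frac{en}l\Big(\frac lK\Big)^{M/2}\Big]^l\le\sum_{l\ge1}e^{(m-M)l}<\frac12.\qquad\square$$

*Proof of the lower bound in Theorem 1.* We first realize $\chi_s$ through a linear predictor. Set

$$\gamma=\min\{1,\sqrt{E/K}\},\qquad t=\max\{1,\lfloor E/K\rfloor\},\qquad b=\lceil(m+2)/t\rceil,\qquad M=bt.$$

Considering $E<K$ and $E\ge K$ separately shows that $\gamma^t=\gamma$, $tK\gamma^2\le E$ and $\gamma/b\ge c\varepsilon$.

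Split $[M]$ into groups $G_1,\dots,G_b$ of size $t$. Let $\Omega$ be the disjoint union of the cubes $\{\pm1\}^{G_l\times[K]}$, with $\mu$ uniform. For $\omega$ in the $l$-th cube, put

$$x_a(\omega)=\prod_{j\in G_l}\omega_{j,a(j)},\qquad w_s(\omega)=\prod_{j\in G_l}\prod_{i\le K}(1+\gamma s_{j,i}\omega_{j,i}).$$

Then $w_s$ is a density whose relative entropy is at most $\log\int w_s^2d\mu\le tK\gamma^2\le E$.

For the $L_p/L_q$ family, the inequality $(1+u)^q\le(1+u)(1+(q-1)u)$ gives $\int w_s^qd\mu\le e^{(q-1)E}=e$. We therefore use $w_s/e$ and $x_a$. They lie in the unit balls of $L_q(\mu)$ and $L_p(\mu)$, which become the standard unit balls after rescaling coordinates.

In both families, the prediction of key $s$ at address $a$ is

$$\Delta\sum_{l=1}^b\prod_{j\in G_l}s_{j,a(j)},$$

where $\Delta$ is $\gamma/b$ or $\gamma/(eb)$. The function $\phi(u)=\cos\big(\pi(b\Delta-u)/(2\Delta)\big)$ maps this prediction to $\chi_s(a)$. For $y=\pm1$, take the loss

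$$\ell(u,y)=\tfrac\Delta2\big(1-y\phi(u)\big).$$

Under $P_s$, let $a$ be uniform, let $x=x_a$, and let $y=\chi_s(a)$ with probability $3/4$. The risk of any predictor $f$ exceeds that of key $s$ by

$$\tfrac\Delta4\big(1-\mathbb E_a[\phi(f(x_a))\chi_s(a)]\big)\ge0.\tag{15}$$

To generate the sample, draw independent uniform addresses and an independent uniform key $s'$. If the addresses are good, set each $y_i$ to $\chi_s(a_i)$ or $\chi_{s'}(a_i)$ according to an independent fair coin. Otherwise, draw the labels independently from their conditional laws under $P_s$. For fixed $s$ and any fixed list of addresses, any $k$ labels are independent and have the correct conditional laws. So this is a $k$-wise sample from $P_s$.

Now choose $s$ uniformly as well. Given good addresses, the joint law of the keys and labels is unchanged when $s$ and $s'$ are exchanged. For any learner and a fresh address $a$,

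$$\mathbb E\big[\phi(\hat f(x_a))\chi_s(a)\mid\text{good}\big]\le\tfrac12\mathbb E|\chi_s(a)+\chi_{s'}(a)|=\tfrac12.$$

By (15) and Lemma 7, the expected excess risk is at least $\Delta/16\ge c\varepsilon$ for some $s$. □

## 4 Corollaries and Further Bounds

### 4.1 Margin Bounds

Let $y\in\{\pm1\}$, and let $K_\gamma(w)$ be the fraction of examples with $y_i\langle w,x_i\rangle<\gamma$.

**Corollary 8.** *($L_p$ and Entropy Margins) For either family, any $k$-wise sample and any $0<\gamma\le1$,*

$$\mathbb E\sup_{w\in\mathcal W}\big(P(y\langle w,x\rangle\le0)-K_\gamma(w)\big)_+\le C\varepsilon/\gamma .$$

*Proof.* Apply Theorem 1 to $\ell(t,y)=\min\{\gamma,(\gamma-yt)_+\}$. □

The loss in Section 3.3 oscillates, but slow uniform convergence also occurs for the loss used by support vector machines.

**Proposition 9.** *(Hinge Loss) For all $2\le k\le n$, there are a margin $\Delta\in(0,1]$ and a $k$-wise sample with $\|x_i\|_2\le1$ such that, for the loss $(\Delta-yt)_+$,*

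$$\mathbb E\sup_{\|w\|_2\le1}|\mathcal L(w)-\hat{\mathcal L}(w)|\ge\frac c{\sqrt k\,\log^{3/2}(en/k)} .$$

The proof is in the appendix.

### 4.2 PAC-Bayes Theorem

Let $\Omega$ be a finite set of hypotheses with losses in $[-1,1]$. Write $\mathcal L_\nu$ and $\hat{\mathcal L}_\nu$ for the risks averaged over a posterior $\nu$. These are linear in $\nu$, which permits a better bound than Theorem 1.

**Proposition 10.** *(PAC-Bayes) For every prior $\mu$, every $k$-wise sample and every $E\ge1$,*

$$\mathbb E\sup_{\mathrm{KL}(\nu\|\mu)\le E}|\mathcal L_\nu-\hat{\mathcal L}_\nu|\le C\sqrt{\frac En}+\frac{CE}{k\log(en/k)}.$$

*For all $n,k,E$, the left side can be as large as $c\min\{1,E/(k\log(en/k))\}$.*

The proof is in the appendix.

### 4.3 General Strongly Convex Regularizers

Inequality (1) treats all strongly convex regularizers alike. Theorem 1 has no such extension.

**Theorem 11.** *For all $2\le k\le n$, there are a polytope $S$, a function $F:S\to[0,1]$ that is 1-strongly convex with respect to $\|\cdot\|_\infty$, and a number $\gamma\ge c/\sqrt k$ with the following property. For every learner, there are a distribution with $\|x\|_1=1$ and a $k$-wise sample of size $n$ from it such that:*

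- *some $w\in S$ satisfies $y\langle w,x\rangle=\gamma$ almost surely;*
- *the learner's expected classification error is at least $1/3$.*

The proof is in the appendix. For the loss $(\gamma-yt)_+$, the excess risk is at least $\gamma/3$. Hence, for general $F$, replacing $n$ by $k$ in (1) is optimal up to a constant.

## 5 Discussion: Relations to Strong Convexity and Convex Losses

Kakade et al. [2008] derive the PAC-Bayes theorem from strong convexity. Lemma 2 goes in the other direction for $L_p/L_q$ classes, by representing them as entropy classes. Theorems 1 and 11 show that strongly convex classes in general admit no such representation with dimension-free constants. The separation between Littlestone dimension and one-way communication of Feldman and Xiao [2015] is a related phenomenon, and also comes from finite geometry.

Our lower bound for all learners in Theorem 1 uses a nonconvex loss, which depends on $n$, $k$ and $E$. We do not claim that bound for convex losses, where learning can be faster than uniform convergence. For uniform convergence of the Euclidean hinge loss, our bounds place the exponent of $\log(en/k)$ between $1$ and $3/2$. We also leave open whether the logarithmic gain holds for the dual ball of every $(2,D)$-smooth norm.

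## Appendix

*Proof of Lemma 2.* We use the stable embedding of Bretagnolle et al. [1966]. Let $\zeta$ have characteristic function $e^{-|t|^q}$. Then $\mathbb E|\zeta|=\frac2\pi\Gamma(1/p)\ge p/2$. The truncation inequality for characteristic functions gives $\Pr(|\zeta|>t)\le4t^{-q}$, and hence $\mathbb E|\zeta|\log_+|\zeta|\le4p^2$.

Let $\omega$ be a vector of independent copies of $\zeta$, and put $a_w(\omega)=\langle w,\omega\rangle/(2\mathbb E|\zeta|)$. For $\|w\|_q\le1$, stability gives $\mathbb E|a_w|=\|w\|_q/2$ and $\mathbb E|a_w|\log_+|a_w|\le4p$. Both integrands are continuous in $w$ and have integrable envelopes. By the uniform law of large numbers on the compact unit ball, and homogeneity, some finitely supported empirical measure $\mu$ satisfies

$$\tfrac14\|w\|_q\le\int|a_w|d\mu\le\|w\|_q,\qquad\int|a_w|\log_+|a_w|d\mu\le5p$$

for all such $w$.

By Hahn–Banach, for each $\|x\|_p\le1$ there is a function $b_x$ with $|b_x|\le1$ and $\int a_wb_xd\mu=\langle w,x\rangle/4$ for all $w$. Taking the one of least Euclidean norm makes the choice measurable. Adjoin an independent fair sign $s$ to $\omega$, and define

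$$\tilde x(\omega,s)=sb_x(\omega),\qquad\tilde w(\omega,s)=2(sa_w(\omega))_++1-\int|a_w|d\mu .$$

Then $\tilde w$ is a density and $f_{\tilde w}(\tilde x)=\langle w,x\rangle/4$. Its relative entropy is at most $\int(2|a_w|+1)\log(2|a_w|+1)d\mu\le Cp$. □

*Proof of Lemma 3.* The moment $\mathbb E(\mathcal Dg)^r$ is the same as for an i.i.d. sample. The first bound is then the usual sub-Gaussian moment bound.

For the second, normalize $\|g\|_\psi=1$ and let $b=(n/r)^{1/4}$. Bernstein's moment inequality bounds the contribution of $g1[|g|\le b]$ by $C\sqrt{r/n}\,\|g\|_{L_2(P)}+Crb/n$. The remainder is at most $g^2/b$ in absolute value, so its subexponential norm is at most $1/b$. It contributes at most $C(\sqrt{r/n}+r/n)/b\le C(r/n)^{3/4}$. □

*Proof of Lemma 4.* Assume $N\ge1$, and let $Y=Pe^{\xi_\omega^2/(4N)}$. By Hoeffding's lemma and Fubini's theorem, $\mathbb E_\omega Y\le\sqrt2$. Jensen's inequality gives $\|\xi_\omega\|_\psi^2\le4N\max\{1,\log_2Y\}$. Square this and take expectations. □

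*Proof of Lemma 5.* By Lemma 4, for a suitable constant $C_1$, the set

$$\Gamma_w=\Big\{\omega\in\Omega^N:\Big\|\frac1N\sum_ix(\omega_i)-f_w(x)\Big\|_\psi\le\frac{C_1}{\sqrt N}\Big\}$$

has probability at least $1/2$ under $w^{\otimes N}$. By (2), $\mu^N(\Gamma_w)\ge e^{-4NE}$. These sets are disjoint for functions more than $2C_1/\sqrt N$ apart, so a maximal separated set has at most $e^{4NE}$ elements.

Taking $N=\lfloor2^j/(6E)\rfloor$ gives a partition $\mathcal C_j$ of $\mathcal W$ into at most $2^{2^j}$ cells of $\psi$-diameter at most $C\sqrt{E/2^j}$. When $N=0$, the trivial partition has this property.

Let $G$ be a centered Gaussian vector on $\Omega$ with covariance $P[x(\omega)x(\omega')]$. The process $\int wG\,d\mu$ has canonical metric $\|f_w-f_{w'}\|_{L_2(P)}$. By (2), its expected supremum is at most $\inf_{a>0}(E/a+a/2)=\sqrt{2E}$. The majorizing measure theorem [Talagrand, 2014, Theorem 2.4.1] provides nested partitions $\mathcal A_j$, with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, such that

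$$\sup_w\sum_{j\ge0}2^{j/2}\operatorname{diam}_{L_2(P)}\mathcal A_j(w)\le C\,\mathbb E\sup_w\int wG\,d\mu\le C\sqrt E.$$

Here $\mathcal A_j(w)$ is the cell containing $w$.

The common refinement of $\mathcal A_j,\mathcal C_1,\dots,\mathcal C_j$ has at most $8^{2^j}$ cells. Let $\pi_jw$ be a fixed representative of the cell containing $w$. Put $J=\lfloor\log_2k\rfloor$ and $\pi=\pi_J$. This proves the claims about cardinality and distance.

For $1\le j\le J$, Lemma 3 bounds the $L_{2^j}$ norm of the link $\mathcal D\big(h(f_{\pi_jw})-h(f_{\pi_{j-1}w})\big)$ by

$$b_j(w)=C\sqrt{2^j/n}\,\operatorname{diam}_{L_2(P)}\mathcal A_{j-1}(w)+C(2^j/n)^{3/4}\sqrt{E/2^j}.$$

Since $2^J\le n$, we have $\sum_{j\le J}b_j(w)\le C\sqrt{E/n}$ for every $w$.

Let $Y$ be the largest absolute value of a link divided by its bound $b_j(w)$. Markov's inequality and a union bound give $\Pr(Y>u)\le\sum_{j\ge1}(8/u)^{2^j}\le128/u^2$ for $u\ge16$. So $\mathbb EY\le C$. The single function at the root contributes $C/\sqrt n$, and summing the links finishes the proof. □

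The next two proofs use the following *planted sample*. Draw independent uniform addresses and a uniform key $s$. Put $y_i=\chi_s(a_i)$ if the addresses are good, and use independent fair signs otherwise. This is a $k$-wise sample from the law in which $y$ is a fair sign independent of $a$.

*Proof of Proposition 9.* Let $M$ be the least odd integer with $M\ge m+2$, and use the planted sample with

$$x_a=M^{-1/2}\sum_je_{j,a(j)},\qquad w_s=(MK)^{-1/2}s,\qquad\Delta=\frac1{M\sqrt K}.$$

The loss of $w_s$ is $\Delta(1-\sum_j\sigma_j)_+$, where $\sigma_j=ys_{j,a(j)}$.

In the population, and in the sample when the addresses are not good, $\sigma$ is uniform on $\{\pm1\}^M$. For an example in a good sample, $\sigma$ is uniform subject to $\prod_j\sigma_j=1$, because $M$ is odd. Therefore, with $\sigma$ uniform on the right,

$$\mathbb E[\hat{\mathcal L}(w_s)-\mathcal L(w_s)]=\Pr(\text{good})\,\Delta\;\mathbb E\Big[\Big(1-\sum_j\sigma_j\Big)_+\prod_j\sigma_j\Big].$$

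The integer $R=1-\sum_{j\ge3}\sigma_j$ is even. Averaging $\sigma_1\sigma_2(R-\sigma_1-\sigma_2)_+$ over $\sigma_1,\sigma_2$ gives $\frac12 1[R=0]$. On the event $R=0$, the product of the other signs is constant. So the last expectation has absolute value $\frac12\Pr(R=0)\ge c/\sqrt M$. Since $M\le5m$, the claim follows. □

*Proof of Proposition 10.* Assume that $k$ is even. Let $\mathbb Q$ be the joint law of the sample and a hypothesis drawn from a posterior attaining the supremum. Let $\mathbb Q_0$ be the law in which the hypothesis is drawn independently from $\mu$. Then $\mathrm{KL}(\mathbb Q\|\mathbb Q_0)\le E$.

Let $Y\le2$ be the absolute difference between the risk and the empirical risk of the hypothesis. It suffices to bound $\mathbb E_{\mathbb Q}Y$. By Lemma 3, $\|Y\|_{L_r(\mathbb Q_0)}\le C_0\sqrt{r/n}$ for $2\le r\le k$.

Put $a=eC_0\sqrt{k/n}$. Under $\mathbb Q_0$, the variable $\min\{Y,a\}$ has $L_r$ norm at most $C\sqrt{r/n}$ for every $r\ge2$, so it is sub-Gaussian. By (2), its mean under $\mathbb Q$ is at most $C\sqrt{E/n}$.

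Markov's inequality gives $\mathbb Q_0(Y>a)\le e^{-k}$ and $\mathbb Q_0(Y>ae^{m/4})\le e^{-km/4}$. By (2), these events have $\mathbb Q$-probability at most $2E/k$ and $8E/(km)$. Thus

$$\mathbb E_{\mathbb Q}Y\le C\sqrt{\frac En}+ae^{m/4}\,\frac{2E}k+\frac{16E}{km}.$$

Since $ae^{m/4}\le C/m$, the upper bound follows.

For the lower bound, use the planted sample with $M=\lceil m\rceil+2$. Let the hypotheses be the keys, with uniform prior, and give key $u$ the loss $y\chi_u(a)$. Let $\tau=\min\{1,E/(MK)\}$. By convexity, the posterior $(1-\tau)\mu+\tau\delta_s$ has relative entropy at most $E$. Its risk is zero, and its empirical risk is $\tau$ whenever the addresses are good. □

*Proof of Theorem 11.* Choose a prime $Q\ge6(n+5)$, and let $\mathbb A=\mathbb F_Q^{k+2}$. For each linear hyperplane $\Pi\subset\mathbb A$, let $h_\Pi\in\mathbb R^{\mathbb A}$ equal $1$ on $\Pi$ and $-1$ elsewhere. Let $S_0$ be the convex hull of these vectors. We take $S=\gamma S_0$, with $\gamma$ chosen below, and represent a point $z\in\mathbb A$ by the input $e_z$.

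**The sample.** Under $P_\Pi$, the label is a fair sign. The point is uniform on $\Pi$ for a positive label, and uniform on $\mathbb A\setminus\Pi$ for a negative label. Thus $\gamma h_\Pi$ has margin $\gamma$.

Draw independently fair labels $y_1,\dots,y_{n+1}$, uniform points $v_0,\dots,v_k\in\Pi$, and uniform points $u_1,\dots,u_{n+1}\notin\Pi$. For $i\le n$, set $z_i=\sum_{j<k}i^jv_j$ if $y_i=1$, and $z_i=u_i$ otherwise. Vandermonde matrices are invertible, so this is a $k$-wise sample from $P_\Pi$. An independent test example has label $y_{n+1}$ and point $v_k$ or $u_{n+1}$, according to that label.

Choose $\Pi$ uniformly. Replacing the $u_i$ by uniform points of $\mathbb A$ costs at most $(n+1)/Q$ in total variation. After this change, $\Pi$ enters only through $(v_0,\dots,v_k)$. This tuple is linearly independent with probability at least $1-2/Q$, and is then uniform among linearly independent tuples. The same is true of $k+1$ independent uniform points of $\mathbb A$, so replacing the tuple by such points costs at most $4/Q$.

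Now the test label is independent of the sample and the test point together, so every learner errs with probability at least $1/2$. In the original experiment, the error is therefore at least $1/2-(n+5)/Q\ge1/3$ for some $\Pi$.

**A martingale bound.** The class $\{h_\Pi\}$ has Littlestone dimension at most $k+1$, because predicting $1$ exactly on the span of the earlier positive points makes at most $k+1$ mistakes. Alon et al. [2021] prove that a class of Littlestone dimension $D$ satisfies

$$\mathbb E\max_h\sum_{t\le B}\epsilon_th(z_t)\le C\sqrt{DB}\tag{16}$$

for independent fair signs $\epsilon_t$ and any predictable points $z_t$.

Consider a finite martingale $w_t=w_{t-1}+\epsilon_tg_t$ in $S_0$, where $g_t$ is a function of the earlier signs. Let $a_t=\|g_t\|_\infty$. We claim that

$$\mathbb E\sum_ta_t^2\le C_0k\tag{17}$$

for a universal constant $C_0\ge1$.

Relabeling signs where necessary, choose predictable $z_t$ with $g_t(z_t)=a_t$. For a large integer $J$, put $A_t=\lfloor Ja_t\rfloor+1$. The terminal value of the martingale lies in $S_0$, so

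$$\mathbb E\sum_tA_ta_t\le\mathbb E\max_\Pi\sum_t\epsilon_tA_th_\Pi(z_t).$$

Realize each $\epsilon_tA_t$ by running a simple random walk until it reaches $\pm A_t$, using the point $z_t$ at every step. The total number of steps $\tau$ has mean $\mathbb E\sum_tA_t^2$.

Split the steps into blocks of length $B=\lceil\mathbb E\tau\rceil$. In expectation, at most two blocks are begun. Within a block, the maximum of the partial sums over $\Pi$ is a submartingale, so stopping at $\tau$ cannot increase its conditional mean. By (16),

$$\mathbb E\sum_tA_ta_t\le C\Big(k\Big(1+\mathbb E\sum_tA_t^2\Big)\Big)^{1/2}.$$

Dividing by $J$ and letting $J\to\infty$ proves (17).

**The regularizer.** We follow the construction of Pisier [1975], used for online learning by Srebro et al. [2011] and Gatmiry et al. [2024]. Let $\Lambda(w)\in[0,C_0k]$ be the supremum of $\mathbb E\sum_ta_t^2$ over the martingales above that start at $w$. Taking a first step from a midpoint to its two endpoints shows that

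$$\Lambda\Big(\frac{u+v}2\Big)\ge\frac{\Lambda(u)+\Lambda(v)}2+\frac{\|u-v\|_\infty^2}4 .$$

Set $\gamma=\sqrt{2/(C_0k)}$ and $F(\gamma w)=1-\gamma^2\Lambda(w)/2$, so that $0\le F\le1$. For $u,v\in S$, the function

$$\alpha\mapsto F(\alpha u+(1-\alpha)v)+\tfrac12\alpha(1-\alpha)\|u-v\|_\infty^2$$

is bounded and midpoint convex on $[0,1]$, and hence convex. Therefore $F$ is 1-strongly convex with respect to $\|\cdot\|_\infty$. □
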